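# Accelerated Learning with Convergent Parameter Estimates under Adversarial Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher order tuners are momentum-based estimators that remain stable when the regressors vary adversarially. Their stability theorems bound the parameter estimate and send the prediction error to zero, but the estimate itself may wander forever. Least squares estimates always converge, at the price of updating an $N\times N$ matrix. We give a tuner whose estimate converges for every sequence of regressors, using two gradients and $\mathcal O(N)$ amortized further work per sample, and $\mathcal O(\log k)$ stored vectors at time $k$. Over any collection of disjoint time intervals, its squared displacements sum to at most $100$ times the initial squared error. The same tuner has a Lyapunov function, and it reaches loss $\epsilon$ in $\mathcal O(1/\sqrt\epsilon)$ iterations whenever the regressor is held constant. We also prove lower bounds for deterministic tuners built from inner products and linear combinations. No fixed number of vectors below $N-2$ guarantees both convergence and vanishing prediction error, and the displacement bound over $T$ samples requires $\Omega(\min\{N,\log T\})$ vectors, which is sharp.

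## 1 Introduction

An estimator in adaptive control or continual learning runs indefinitely on inputs that it does not choose. It should stay bounded and predict well whatever those inputs are, and it should learn quickly when they are benign. One also wants it to settle, so that a model or controller computed from it eventually stops changing.

Gaudio et al. (2021) addressed the first two requirements with a discrete time version of the higher order tuner of Morse (1992). For arbitrary regressors, they proved that the estimate is bounded and that the normalized prediction errors are square summable. For constant regressors, and with different gains, they obtained an $\mathcal O(\epsilon^{-1/2}\log(1/\epsilon))$ iteration bound. Moreu and Annaswamy (2020) and Gibson et al. (2025) extended stability to smooth convex losses and wider ranges of gains. Convergence of the estimate has been proved under persistent excitation (Cui and Annaswamy, 2022) or with sufficiently rich recorded data (Le and Teel, 2022). For a fixed loss, convergence of Nesterov's iterates was established by Jang and Ryu (2025) and Boţ et al. (2025).

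Without assumptions on the regressors, the classical way to obtain a convergent estimate is recursive least squares or the orthogonalized projection algorithm (Goodwin and Sin, 1984). Both have quadratic cost. The difficulty for gradient-type methods is familiar from products of orthogonal projections. These can diverge in norm (Kopecká and Müller, 2014), and known bounds on displacement in terms of the decrease of the squared error restrict the order or the family of projections (Sakai, 1995; Kirchheim et al., 2009). Haugazeau's modification gives norm convergence provided that all weak cluster points are solutions (Bauschke and Combettes, 2001), which arbitrary data do not ensure.

**Table 1.** Estimators of $N$ parameters. Storage and work are given for a single output.

| Algorithm | Stored vectors | Work per sample | Constant regressor, iterations | Estimate under arbitrary regressors |
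|---|---|---|---|---|
| Normalized gradient descent | $\mathcal O(1)$ | $\mathcal O(N)$ | $\mathcal O(1/\epsilon)$ | Bounded, may not converge |
| Gaudio et al. (2021) | $\mathcal O(1)$ | $\mathcal O(N)$ | $\mathcal O(\epsilon^{-1/2}\log(1/\epsilon))$, with other gains | Bounded, may not converge |
| Recursive least squares | $\mathcal O(N)$ | $\mathcal O(N^2)$ | $\mathcal O(1/\epsilon)$ | Converges |
| **This paper** | $\mathcal O(\log k)$ | $\mathcal O(N)$ amortized | $\mathcal O(\epsilon^{-1/2})$ | Converges |

This paper strengthens the stability theorem of Gaudio et al. from boundedness of the estimate to convergence, with a bound that is independent of the dimension and the regressors. Table 1 gives the comparison. We know of no earlier estimator with linear work per sample that has this guarantee, even without acceleration.

The contributions are (i) a tuner whose estimate converges, with finite 2-variation, for all regressors, (ii) identification of the true parameter under arbitrarily sparse recurrent excitation, (iii) an extension to smooth convex losses in Hilbert space, (iv) Nesterov's rate for the same tuner on every interval of constant regressors, and (v) lower bounds showing that the growth in its memory is needed.

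## 2 Problem setting

At time $k=0,1,\dots$ we receive a regressor $\phi_k\in\mathbb R^{N\times p}$ and an output $y_k=\phi_k^T\theta^*$, where $\theta^*\in\mathbb R^N$ is unknown. The regressors are arbitrary and need not be bounded. The loss, normalization and normalized loss are

$$
L_k(\theta)=\tfrac12\|\phi_k^T\theta-y_k\|^2,\qquad \mathcal N_k=1+\|\phi_k\|^2,\qquad f_k=L_k/\mathcal N_k .
$$

Each $f_k$ is nonnegative, convex and 1-smooth, and vanishes at $\theta^*$. We write $R=\|\theta_0-\theta^*\|$ and $\Delta V_k=V_{k+1}-V_k$. The algorithm does not know $R$.

The unregularized tuner of Gaudio et al. is

$$
\bar\theta_k=\theta_k-\gamma\beta\nabla f_k(\theta_k),\quad
\theta_{k+1}=\bar\theta_k-\beta(\bar\theta_k-\vartheta_k),\quad
\vartheta_{k+1}=\vartheta_k-\gamma\nabla f_k(\theta_{k+1}). \tag{1}
$$

**Theorem 1 (Gaudio et al., 2021, Section 4).** *Let $0<\beta<1$ and $0<\gamma\le\beta(2-\beta)/(16+\beta^2)$. Along (1), the function $W_k=(\|\vartheta_k-\theta^*\|^2+\|\theta_k-\vartheta_k\|^2)/\gamma$ satisfies $\Delta W_k\le-f_k(\theta_{k+1})$. If the regressors are bounded, then $L_k(\theta_{k+1})\to0$.*

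Call the regressors *recurrently exciting* if

$$
\limsup_{k\to\infty}\|\phi_k^Tv\|^2/\mathcal N_k>0\quad\text{for every }v\neq0 .
$$

Unlike persistent excitation, this puts no limit on the time between informative samples. A standard slow rotation example shows that convergence cannot be added to Theorem 1, even under this condition.

**Proposition 2.** *Let $N=2$, $p=1$ and $\vartheta_0=\theta_0\ne\theta^*$. For any gains allowed in Theorem 1, there are recurrently exciting unit regressors for which the estimate $\theta_k$ in (1) does not converge.*

We measure the movement of a sequence by its squared 2-variation,

$$
\operatorname{Var}(\theta)=\sup_{k_0<k_1<\dots<k_n}\ \sum_{i=1}^{n}\|\theta_{k_i}-\theta_{k_{i-1}}\|^2 .
$$

The sequence can move a distance $\rho$ on at most $\operatorname{Var}(\theta)/\rho^2$ non-overlapping intervals. In particular, finite variation implies convergence. Square summability of the single steps does not, since many small steps can add up to a long excursion.

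## 3 An algorithm based on a higher order tuner

Suppose the estimate has travelled far from an earlier value while its distance to $\theta^*$ has hardly decreased. Then the midpoint of the two values is closer to $\theta^*$ than either, by an amount that can be computed from the data. The algorithm keeps a few earlier values and uses them to turn long excursions into progress.

### 3.1 A stack of checkpoints

The state includes points $a_0,a_1,\dots,a_h$, with $a_0=\theta_0$, and positive weights $q_1,\dots,q_h$. The weight $q_j$ records the decrease in squared error from $a_{j-1}$ to $a_j$. We call $a_h$ the *top* and put $Q=q_1+\dots+q_h$. Initially $h=0$.

The following procedure uses a nondecreasing integer budget $m_k\ge1$ and a constant $\omega$. For regression, $\omega=2$.

> **Procedure Step$_k(\zeta)$**
>
> 1. Let $g=\nabla f_k(\zeta)$ and $c=\omega f_k(\zeta)+g^T(a_h-\zeta)$. If $c\le0$, return $a_h$.
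> 2. *Push.* Put $z=a_h-cg/\|g\|^2$ on top of the stack, with weight $c^2/\|g\|^2$. This increases $h$ by one.
> 3. While $h\ge2$ and either $q_{h-1}\le2q_h$ or $h>m_k$:
>     - *Merge.* Give the top the weight $q_{h-1}+q_h$ and delete $a_{h-1}$. This decreases $h$ by one.
>     - *Average.* Let $D=\|a_h-a_{h-1}\|^2$. If $D>4q_h$, set $a_h\leftarrow(a_h+a_{h-1})/2$ and $q_h\leftarrow q_h/2+D/4$.
> 4. Return the point $z$ computed in line 2.

If $g=0$, then $f_k(\zeta)=0$ and $c=0$, so line 2 never divides by zero.

### 3.2 The tuner

As in (1), the estimate $\theta$ is a filtered version of a second variable $\vartheta$. Here $\vartheta$ is the top of the stack.

> **Algorithm 1.** For $k=0,1,2,\dots$:
>
> 1. Receive $\phi_k,y_k$. Let $\vartheta_k=a_h$ and $Q_k=Q$.
> 2. Let $\beta_k\in[0,1]$ solve $\beta_k^2Q_k=2(1-\beta_k)f_k(\theta_k)$, taking $\beta_k=1$ if $Q_k=0$.
> 3. Let $u_k=\text{Step}_k\big(\theta_k-\beta_k(\theta_k-\vartheta_k)\big)$ and $\bar\theta_k=\theta_k-\beta_k(\theta_k-u_k)$.
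> 4. Let $z_k=\text{Step}_k(a_h)$, where $a_h$ is the current top.
> 5. Let $\theta_{k+1}$ be whichever of $\bar\theta_k$ and $z_k$ has the smaller loss $f_k$, taking $z_k$ in a tie.

**Proposition 3.** *Iteration $k$ uses two gradients, five loss values and at most $m_k+\mathcal O(1)$ stored vectors. The remaining work in the first $T$ iterations is $\mathcal O(NT)$.*

**Remark.** Several ingredients are borrowed. Line 2 of Step is a projection of Polyak type (Polyak, 1969), and its combination with a filter follows the accelerated level methods of Lan (2015). Improving an iterate along a line through an earlier one appears in Gearhart and Koshy (1989) and, with enclosing balls, in Bubeck et al. (2015). Merging blocks of comparable size is the logarithmic method of Bentley and Saxe (1980). The new point is that merging by decrease in squared error, with one averaging test per merge, controls the displacement over every time interval.

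## 4 Stability and convergence of the parameter estimate

The following is the main result. Proofs for this section are in Appendix B.

**Theorem 4.** *Run Algorithm 1 with $\omega=2$ and $m_k=8+\lceil2\log_2(k+1)\rceil$, and let $V_k=\|\vartheta_k-\theta^*\|^2$. For every sequence of regressors:*

*(i) $\Delta V_k\le-2f_k(\theta_{k+1})$ and $\|\theta_k-\theta^*\|\le R$. In particular, $\sum_kf_k(\theta_{k+1})\le R^2/2$.*

*(ii) For all $j<k$,*

$$
\|\vartheta_k-\vartheta_j\|\le9\sqrt{V_j-V_k}+\frac{R}{j+1}.
$$

*(iii) $\operatorname{Var}(\vartheta)\le100R^2$ and $\operatorname{Var}(\theta)\le100R^2$. Hence $\theta_k$ converges to a limit $\theta_\infty$, and $f_k(\theta_\infty)\to0$.*

Part (i) gives the guarantees of Theorem 1. Parts (ii) and (iii) are the improvement. They have consequences for identification and for predictions made with an out-of-date estimate.

**Corollary 5.** *In the setting of Theorem 4, $\theta_k\to\theta^*$ whenever the regressors are recurrently exciting. For arbitrary regressors and every integer delay $\tau\ge0$,*

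$$
\sum_{k\ge\tau}f_k(\theta_{k-\tau})\le61(\tau+1)R^2 .
$$

The argument also covers other losses and other budgets.

**Theorem 6.** *(a) Let $f_k$ be nonnegative, convex, 1-smooth functions on a real Hilbert space, all vanishing at $\theta^*$. With $\omega=1$, Theorem 4 holds for $V_k=R^2-Q_k$, and $V_k\ge\|\vartheta_k-\theta^*\|^2$.*

*(b) In either setting, let $m_k\ge1$ be any nondecreasing budget, with limit $m_\infty\le\infty$. Then (i) holds, and*

$$
\limsup_{j,k\to\infty}\|\theta_k-\theta_j\|\le9R\,2^{-m_\infty/2}.
$$

*In particular, $\theta_k$ converges whenever $m_k\to\infty$, however slowly.*

**Remark.** Part (a) covers output noise with a known bound $\delta$, through the dead zone loss $f_k(\theta)=(\|\phi_k^T\theta-y_k\|-\delta)_+^2/(2\mathcal N_k)$. It does require the minimum value of each loss to be known, which the boundedness results of Gibson et al. (2025) do not.

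## 5 Non-asymptotic accelerated rate with constant regressors

The averaging steps do not interfere with acceleration. The next theorem is proved in Appendix C.

**Theorem 7.** *In either setting and with any budget, suppose $f_k=f$ for $k_0\le k<k_0+n$, where $n\ge1$. Then, whatever the earlier losses were,*

$$
f(\theta_{k_0+n})\le\frac{2R^2}{(n+1)^2}.
$$

*For regression, $L(\theta_{k_0+n})\le\epsilon$ as soon as $n\ge\sqrt{2\mathcal NR^2/\epsilon}$.*

**Remark.** This is the rate of Nesterov (1983). The bound of Gaudio et al. (2021, Section 5) is $\lceil\sqrt{1+\Psi/\epsilon}\,\log(2+\Psi/\epsilon)\rceil$, where $\Psi\ge\max\{1,\mathcal NR^2\}$. It uses gains that depend on $\epsilon$ and $\Psi$ and lie outside the range of their stability theorems. Theorems 4 and 7 apply to the same run.

## 6 Lower bounds on the order of the tuner

Algorithm 1 stores a growing number of vectors. To show that this is needed, it suffices to consider single outputs and $\theta_0=0$. Proofs are in Appendix D.

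**Definition 8.** A *tuner of order $m$* stores $m$ vectors, initially zero, one of which is the estimate. On receiving $(\phi_k,y_k)$, it replaces them by $m$ linear combinations of themselves and $\phi_k$. The coefficients may be arbitrary deterministic functions of all outputs so far and of the Gram matrices of the stored vectors and the regressor at all times so far.

Scalar memory and computation are unrestricted. The class contains gradient and momentum methods with arbitrary scalar gain and restart rules based on these data, including (1). It also contains Algorithm 1, whose order up to time $k$ is at most $m_k+1$. It does not contain randomized or coordinatewise methods.

**Theorem 9.** *If $m\le N-3$, no tuner of order $m$ in $\mathbb R^N$ guarantees both convergence of $\theta_k$ and $L_k(\theta_{k+1})\to0$ for every unit $\theta^*$ and every sequence of unit regressors.*

**Theorem 10.** *There is an absolute constant $c_0>0$ with the following property. Let $K\ge1$, and suppose a tuner of order $m$ in $\mathbb R^N$ satisfies*

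$$
\sum_{k<T}L_k(\theta_{k+1})\le K,\qquad \operatorname{Var}(\theta_0,\dots,\theta_T)\le K
$$

*for every unit $\theta^*$ and all unit regressors. Then $m\ge c_0K^{-2}\min\{N,\log_2T\}$.*

**Remark.** By Theorems 6 and 9, a dimension-independent budget permits convergence with vanishing error in every dimension exactly when it is unbounded. Theorem 10 is also sharp. Algorithm 1 meets its hypotheses with $K=100$ and order $\mathcal O(\log T)$. The orthogonalized projection algorithm, which has orthogonal increments and fits each sample exactly, meets them with order $N+1$. For $K=100$, the least possible order is therefore $\Theta(\min\{N,\log T\})$.

# Appendix

**Organization of the appendix.** Appendix A records two elementary inequalities. Appendix B analyzes the stack and proves the results of Sections 2–4. Appendix C proves the accelerated rate, and Appendix D proves the lower bounds.

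## A Preliminaries

Let $f\ge0$ be 1-smooth, so that

$$
f(x')\le f(x)+\nabla f(x)^T(x'-x)+\tfrac12\|x'-x\|^2 .
$$

Taking $x'=x-\nabla f(x)$ gives $\|\nabla f(x)\|^2\le2f(x)$. Substituting this back yields

$$
\sqrt{2f(x')}\le\sqrt{2f(x)}+\|x'-x\|. \tag{2}
$$

We also use

$$
\sqrt{40w}+2\sqrt\delta\le\sqrt{40(w+\delta)}\qquad\text{for }0\le w\le2\delta. \tag{3}
$$

Indeed, for $\delta>0$,

$$
\sqrt{w+\delta}-\sqrt w=\frac{\delta}{\sqrt{w+\delta}+\sqrt w}\ge\frac{\sqrt\delta}{\sqrt3+\sqrt2},
$$

and $2(\sqrt3+\sqrt2)<\sqrt{40}$.

## B Stability proofs

We treat regression ($\omega=2$) and convex losses ($\omega=1$) together. In both settings,

$$
\nabla f_k(\zeta)^T(\zeta-\theta^*)\ge\omega f_k(\zeta), \tag{4}
$$

with equality for regression.

### B.1 Invariants of the stack

**Lemma 11.** *The following hold throughout the run.*

*(a) $\|a_j-\theta^*\|^2\le\|a_{j-1}-\theta^*\|^2-q_j$ for all $j$, with equality for regression. Hence $\|a_h-\theta^*\|^2\le R^2-Q$, again with equality for regression.*

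*(b) $Q$ never decreases. An averaging step that raises the top weight from $q$ to $q+\delta$ has $q\le2\delta$, and it moves the top by at most $2\sqrt\delta$.*

*(c) Except between a merge and the averaging line that follows it, $\|a_j-a_{j-1}\|\le2\sqrt{q_j}$ for all $j$.*

*(d) At the end of each call of Step$_k$, we have $h\le m_k$ and $q_j>2q_{j+1}$ for $1\le j<h$. During a call, $h\le m_k+1$, and the entries below the top form an initial segment of the stack with which the call began.*

*(e) If a call begins with top $a$ and returns $z$, then $f_k(\zeta)+g^T(z-\zeta)\le0$, and $Q$ increases by at least $\|z-a\|^2$.*

*Proof.* For a push from $a$, (4) gives $g^T(a-\theta^*)\ge c$. Therefore

$$
\|z-\theta^*\|^2=\|a-\theta^*\|^2-\frac{2c\,g^T(a-\theta^*)}{\|g\|^2}+\frac{c^2}{\|g\|^2}
\le\|a-\theta^*\|^2-\frac{c^2}{\|g\|^2},
$$

with equality for regression. A merge adds two of the relations in (a). An averaging step preserves (a) because

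$$
\Big\|\frac{a_h+a_{h-1}}2-\theta^*\Big\|^2=\tfrac12\|a_h-\theta^*\|^2+\tfrac12\|a_{h-1}-\theta^*\|^2-\frac D4 .
$$

For (b), pushes increase $Q$ and merges preserve it. In an averaging step, $D>4q$, so $\delta=D/4-q/2$ exceeds both $q/2$ and $D/8$. The squared movement is $D/4<2\delta$.

For (c), a newly pushed entry has $\|a_h-a_{h-1}\|^2=q_h$. After a merge, either $D\le4q_h$, or averaging reduces the squared distance to $D/4$, which is at most the new weight.

For (d), each pass of the loop deletes the entry just below the top and alters only the top. The assertions follow by induction from the exit condition and the monotonicity of $m_k$.

For (e), the returned point satisfies $\omega f_k(\zeta)+g^T(z-\zeta)\le0$, with $\omega\ge1$ and $f_k\ge0$. Either $z=a$, or the pushed weight is $\|z-a\|^2$. ∎

*Proof of Proposition 3.* The evaluations can be counted from the algorithm, and the storage bound is Lemma 11(d). In $T$ iterations there are at most $2T$ pushes. Each pass of the loop deletes an entry, so there are at most $2T$ passes, each of cost $\mathcal O(N)$. ∎

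### B.2 Displacement over an arbitrary interval

Call a moment *regular* if it lies outside every call of Step or immediately follows a push.

**Lemma 12.** *Let $x$ be the top at a regular moment and $x'$ the top at a later one, and let $Q$ and $Q'$ be the total weights at these moments. If every budget used after the first moment is at least $m$, then*

$$
\|x'-x\|\le9\sqrt{Q'-Q}+9R\,2^{-m/2}.
$$

*If $Q=0$, the last term can be omitted.*

*Proof.* Mark the entry $x$. Whenever the marked entry is deleted, pass the mark to the top, which is the entry just above it. If the marked entry is averaged, it keeps the mark. Write $\hat a$ for the marked point.

Define the *level* of $a_j$ to be $q_1+\dots+q_j$. A merge does not change the level of any surviving entry. Let $w\ge0$ be the level of $\hat a$ minus $Q$.

The entries below the mark always form an initial segment of those originally below $x$, so their levels are at most $Q$. Consequently, if $Q>0$, then $w$ is at most the weight of the marked entry. If $Q=0$, the mark stays on $a_0$.

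Put $\varepsilon=9R\,2^{-m/2}$ if $Q>0$, and $\varepsilon=0$ otherwise. We claim that at all times

$$
\|\hat a-x\|\le\sqrt{40w}+\varepsilon. \tag{5}
$$

This is true initially. There are three ways in which $\hat a$ or $w$ can change.

*Case 1: the marked entry $a_{h-1}$ is deleted, and $q_{h-1}\le2q_h$.* Then $w$ increases by $\delta=q_h$, and beforehand $w\le q_{h-1}\le2\delta$. By Lemma 11(c), the mark moves by at most $2\sqrt\delta$. Inequality (3) preserves (5).

*Case 2: the marked entry is averaged.* Its weight rises from $q$ to $q+\delta$, and $w$ increases by $\delta$. By Lemma 11(b), beforehand $w\le q\le2\delta$, and the mark moves by at most $2\sqrt\delta$. Again (3) applies.

*Case 3: the marked entry $a_{h-1}$ is deleted, and $q_{h-1}>2q_h$.* Then $h$ exceeds the current budget, so $h\ge m+1$. By Lemma 11(a) and (d),

$$
q_{h-1}\le2^{-(h-2)}q_1\le2^{1-m}R^2 .
$$

Since the budgets are nondecreasing, the stack has never been higher than $h$. Thus $x$ originally stood one or two places above $a_{h-2}$. The one or two weights in between summed to $q_{h-1}-w\le q_{h-1}$. Lemma 11(c) and the Cauchy–Schwarz inequality give

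$$
\|x-a_{h-2}\|\le\sqrt{8q_{h-1}},\qquad \|a_h-a_{h-2}\|\le(2+\sqrt2)\sqrt{q_{h-1}} .
$$

The new marked point is therefore within

$$
(2+3\sqrt2)\sqrt{q_{h-1}}\le(6+2\sqrt2)R\,2^{-m/2}\le\varepsilon
$$

of $x$. This proves (5).

At the second moment, consider the entries above the mark. If one of them has just been pushed, let $w_2$ be its weight, and otherwise let $w_2=0$. Such an entry is at distance exactly $\sqrt{w_2}$ from its predecessor.

Let $w_1$ be the total weight of the remaining entries above the mark. By Lemma 11(d), each of these weights is at least the sum of the later ones among them. Applying Lemma 11(c) and (3) from the highest entry downward shows that their distances to their predecessors sum to at most $\sqrt{40w_1}$.

Since $w+w_1+w_2=Q'-Q$, the Cauchy–Schwarz inequality gives

$$
\|x'-x\|\le\sqrt{40w}+\sqrt{40w_1}+\sqrt{w_2}+\varepsilon\le\sqrt{81(Q'-Q)}+\varepsilon .\qquad∎
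$$

### B.3 Proofs of Theorems 4 and 6 and Corollary 5

Put $V_k=R^2-Q_k$. By Lemma 11(a), $V_k\ge\|\vartheta_k-\theta^*\|^2$, with equality for regression.

*Part (i).* In the second call of iteration $k$, the query point $\zeta$ is the top. Smoothness and Lemma 11(e) give

$$
f_k(\theta_{k+1})\le f_k(z_k)\le\tfrac12\|z_k-\zeta\|^2\le\tfrac12(Q_{k+1}-Q_k)=-\tfrac12\Delta V_k .
$$

Moreover,

$$
\theta_{k+1}=(1-\lambda_k)\theta_k+\lambda_kx_k, \tag{6}
$$

where $(\lambda_k,x_k)$ is either $(\beta_k,u_k)$ or $(1,z_k)$. The point $x_k$ is the top at a regular moment of iteration $k$, so it lies within $R$ of $\theta^*$. By induction, so does $\theta_k$. This argument holds for any budget.

*Part (ii).* Apply Lemma 12 with $m=m_j$, and note that $9\cdot2^{-m_j/2}\le9/(16(j+1))$.

*Part (iii).* Consider any subsequence of $\vartheta_0,\vartheta_1,\dots$ or of $\theta_0,x_0,x_1,\dots$. Apply Lemma 12 to each increment, using $m=m_k$ for an increment that starts at $\vartheta_k$ or $x_k$. An increment starting at $\theta_0$ has no additive term. The increases of $Q$ sum to at most $R^2$, and

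$$
\sum_k2^{-m_k}\le\frac{\pi^2}{6\cdot256}<\frac1{81}.
$$

By Minkowski's inequality, the squared increments sum to at most $(9R+R)^2$. Both sequences therefore have variation at most $100R^2$.

To pass to $\theta$, fix the run and define an auxiliary random sequence. Let $X_0=\theta_0$. Independently at each step, let $X_{k+1}=x_k$ with probability $\lambda_k$, and $X_{k+1}=X_k$ otherwise. By (6), $\mathbb EX_k=\theta_k$.

Every realization of $X$ is a subsequence of $\theta_0,x_0,x_1,\dots$ with repetitions. Jensen's inequality gives

$$
\sum_i\|\theta_{k_i}-\theta_{k_{i-1}}\|^2\le\mathbb E\sum_i\|X_{k_i}-X_{k_{i-1}}\|^2\le100R^2 .
$$

Thus $\theta_k$ is Cauchy. By (2) and part (i),

$$
\sqrt{2f_k(\theta_\infty)}\le\sqrt{2f_k(\theta_{k+1})}+\|\theta_\infty-\theta_{k+1}\|\to0 .
$$

This proves Theorem 4 and Theorem 6(a).

*Other budgets.* Since $Q_k$ converges, Lemma 12 gives $\limsup_{j,k}\|x_k-x_j\|\le9R\,2^{-m_\infty/2}$. Each realization of $X$ is eventually constant or follows an infinite subsequence of $(x_k)$, so it satisfies the same bound. Now

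$$
\sup_{j,k\ge n}\|\theta_k-\theta_j\|\le\mathbb E\sup_{j,k\ge n}\|X_k-X_j\|,
$$

and bounded convergence as $n\to\infty$ proves Theorem 6(b).

*Corollary 5.* With $v=\theta_\infty-\theta^*$, part (iii) says that $\|\phi_k^Tv\|^2/\mathcal N_k\to0$. Recurrent excitation forces $v=0$.

For the second assertion, split the indices into residue classes modulo $\tau+1$ to obtain

$$
\sum_{k\ge\tau}\|\theta_{k+1}-\theta_{k-\tau}\|^2\le100(\tau+1)R^2 .
$$

Then (2), part (i) and Minkowski's inequality give

$$
\Big(\sum_{k\ge\tau}2f_k(\theta_{k-\tau})\Big)^{1/2}\le R+10R\sqrt{\tau+1}\le11R\sqrt{\tau+1}.\qquad∎
$$

### B.4 Proof of Proposition 2

For a constant unit regressor $\phi$, the state $(\vartheta-\theta^*,\theta-\vartheta)$ of (1) evolves by a linear map $M_\phi$. Theorem 1 shows that this map is nonexpansive.

Start from a state $(x,0)$. The components orthogonal to $\phi$ stay fixed. Theorem 1 gives $\phi^T(\theta_k-\theta^*)\to0$, and the first two equations in (1) then give $\phi^T(\vartheta_k-\theta^*)\to0$. Hence $M_\phi^n(x,0)\to(x-\phi\phi^Tx,0)$.

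Let $x_0=\theta_0-\theta^*$. For $i\ge1$, rotate the line through $x_{i-1}$ counterclockwise by the angle $1/i$. Let $x_i$ be the projection of $x_{i-1}$ onto the new line, and let $\phi^{(i)}$ be a unit normal to that line. Then

$$
\|x_i\|\to\varrho=R\prod_{i\ge1}\cos(1/i)>0 .
$$

The angles tend to zero and have infinite sum, so $(x_i)$ accumulates at every point of the circle of radius $\varrho$.

Hold the regressor $\phi^{(i)}$ for $n_i\ge1$ steps, where $n_i$ is so large that $M_{\phi^{(i)}}^{n_i}(x_{i-1},0)$ is within $2^{-i}\varrho/4$ of $(x_i,0)$. By nonexpansiveness, the actual state after the $i$th hold is within $\varrho/4$ of $(x_i,0)$. At that time, $\theta-\theta^*$ is within $\varrho/2$ of $x_i$, so the estimate does not converge. Up to sign, the regressors accumulate at every unit vector, so they are recurrently exciting. ∎

## C Non-asymptotic convergence rate proof

*Proof of Theorem 7.* In iteration $k$, let $\zeta=(1-\beta_k)\theta_k+\beta_k\vartheta_k$, and let $\ell(x)=f_k(\zeta)+\nabla f_k(\zeta)^T(x-\zeta)$. Convexity gives $\ell(\theta_k)\le f_k(\theta_k)$, and Lemma 11(e) gives $\ell(u_k)\le0$. Since $\bar\theta_k-\zeta=\beta_k(u_k-\vartheta_k)$, smoothness yields

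$$
\begin{aligned}
f_k(\theta_{k+1})\le f_k(\bar\theta_k)
&\le(1-\beta_k)\ell(\theta_k)+\beta_k\ell(u_k)+\tfrac12\beta_k^2\|u_k-\vartheta_k\|^2\\
&\le(1-\beta_k)f_k(\theta_k)+\tfrac12\beta_k^2(Q_{k+1}-Q_k)\\
&=\tfrac12\beta_k^2Q_{k+1}.
\end{aligned} \tag{7}
$$

If $Q_{k_0+1}=0$, nothing has been pushed, both variables equal $\theta_0$, and $f(\theta_0)=0$ by (7). The state then stays fixed throughout the interval, and the claim holds.

Otherwise $Q_{k+1}>0$ for all $k\ge k_0$. Whenever $k$ and $k+1$ both lie in the interval, (7) and the definition of $\beta_{k+1}$ give

$$
\beta_{k+1}^2\le(1-\beta_{k+1})\beta_k^2 .
$$

It follows that $\beta_{k_0+j}\le2/(j+2)$ for $0\le j<n$. This is true for $j=0$. If it held for $j$ and failed for $j+1$, the last display would give $(j+2)^2<(j+1)(j+3)$, which is false. Now apply (7) at $k=k_0+n-1$ and use $Q_{k+1}\le R^2$. ∎

## D Lower bound proofs

Fix a tuner of order $m$, and put $d=m+1\ge2$. In $\mathbb R^d$ there is always a direction orthogonal to all the stored vectors. We change the way this direction is embedded in $\mathbb R^N$ while leaving all Gram matrices unchanged.

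### D.1 A model run and its embeddings

The coefficient rules see only Gram matrices and outputs, so they can be run in $\mathbb R^d$. Extend them arbitrarily wherever they are undefined.

Given real numbers $s_i$ with $\sum s_i^2\le1/4$ and tolerances $\eta_i>0$, define the *model run* as follows. Set $t_0=w_0=0$ and $\eta_0=0$. At the start of stage $i\ge1$, choose by a fixed rule a unit vector $\nu_i\in\mathbb R^d$ orthogonal to the stored vectors. Put

$$
\Pi_i=I-\nu_i\nu_i^T,\qquad t_i=\Pi_it_{i-1}+s_i\nu_i .
$$

A *cycle* presents the samples $(e_j,e_j^Tt_i)$ for $j=1,\dots,d$, where $e_j$ is the standard basis. The stage ends after the first cycle at whose end the estimate is within $\eta_i$ of $t_i$. Call that estimate $w_i$. If there is no such cycle, the stage lasts forever.

Since $\|t_i\|^2\le\|t_{i-1}\|^2+s_i^2$ and $\nu_i\perp w_{i-1}$, we have

$$
\|t_i\|\le\tfrac12,\qquad|\nu_i^Tt_{i-1}|\le\eta_{i-1}. \tag{8}
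$$

**Lemma 13.** *Let $\xi_i\in\mathbb R^r$, and define $\Sigma_0=0$ and $\Sigma_i=\Sigma_{i-1}\Pi_i+\xi_i\nu_i^T$. Suppose $\|\Sigma_i\|\le1/2$ for all stages and $N\ge d+r+1$.*

*Then there is a run in $\mathbb R^N$, with one fixed unit $\theta^*$ and unit regressors, that is an isometric image of the model run within each stage. It has the same losses and step lengths. At the end of stage $i$, a fixed set of $r$ coordinates of its estimate equals $\Sigma_iw_i$. For completed stages $i<j$,*

$$
\Big\|\Sigma_jw_j-\Sigma_iw_i-\sum_{l=i+1}^js_l\xi_l\Big\|\le\sum_{l=i}^j\eta_l . \tag{9}
$$

*Proof.* Let $M_i$ be the matrix with first row $t_i^T$ and remaining rows $\Sigma_i$. Then $\|M_i\|\le1$, and $M_i=M_{i-1}$ on $\nu_i^\perp$.

We construct $d\times d$ matrices $G_i$ such that $G_i^TG_i=I-M_i^TM_i$ and $G_i=G_{i-1}$ on $\nu_i^\perp$. Start with $G_0=I$. The matrix $G=(I-M_i^TM_i)^{1/2}$ satisfies $\|Gv\|=\|G_{i-1}v\|$ for $v\perp\nu_i$. Hence the map $Gv\mapsto G_{i-1}v$ extends to an orthogonal matrix $O$, and we take $G_i=OG$.

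Stack $M_i$, $G_i$ and zero rows to form an isometry $F_i:\mathbb R^d\to\mathbb R^N$. Let $\theta^*$ be the first basis vector of $\mathbb R^N$. In stage $i$, present $F_ie_j$ in place of $e_j$. The output is $e_j^Tt_i$, as in the model run.

By induction, the stored vectors during stage $i$ are the images under $F_i$ of those in the model run. Within a stage, this holds because the Gram matrices and outputs agree. At a change of stage, it holds because $F_i$ and $F_{i-1}$ agree on the stored vectors.

Finally,

$$
\Sigma_lt_l-\Sigma_{l-1}t_{l-1}=s_l\xi_l-(\nu_l^Tt_{l-1})\Sigma_{l-1}\nu_l .
$$

Summing, and using (8) and $\|w_l-t_l\|\le\eta_l$, gives (9). ∎

### D.2 Fixed order

Call a finite real sequence a *history* if its squares sum to less than $1/4$.

**Lemma 14.** *Suppose a unit vector $\nu_i\in\mathbb R^d$ is assigned to every history $(s_1,\dots,s_{i-1})$. Then there are infinite real sequences $(s_i)$ and $(\xi_i)$, with every initial segment of $(s_i)$ a history, such that*

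$$
\sigma_0=0,\qquad\sigma_i=(I-\nu_i\nu_i^T)\sigma_{i-1}+\xi_i\nu_i \tag{10}
$$

*is bounded and $\sum_is_i\xi_i$ does not converge.*

*Proof.* Suppose not.

An *extension* of a history appends finitely many terms and produces another history. Its *cost* is the sum of the squares of the new terms. A *control* on an extension is a choice of $\xi_i$ at the new indices. It generates states by (10), starting from zero at the beginning of the extension. Its *endpoint* is the last state, its *peak* is the largest norm of a state, and its *gain* is $\sum s_i\xi_i$.

States and gain depend linearly on the control. Where $\xi_i=0$, the norm of the state cannot increase. A control with peak zero vanishes, since $\xi_i=\nu_i^T\sigma_i$.

*Step 1.* We use a locking argument in the manner of Blum and Blum (1975). We claim that, for all $\rho,\delta>0$, every history has an extension of cost less than $\delta$, leading to a history $\mathcal H$, with the following property for some $\delta'>0$:

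$$
|\text{gain}|\le\rho\cdot\text{peak}\quad\text{for every control on every extension of }\mathcal H\text{ of cost less than }\delta'. \tag{11}
$$

If the claim fails, we can successively append blocks $l=1,2,\dots$ of cost less than $2^{-l}\delta$, each carrying a control with peak one and gain greater than $\rho$.

Divide the blocks into groups of $d+1$, and extend each control by zero to its group. The $d+1$ endpoints in a group are linearly dependent. Some combination of these controls, whose largest coefficient has absolute value one, therefore has endpoint zero. Its peak is at most $d+1$, and its gain on one block exceeds $\rho$ in absolute value.

Concatenating these combinations gives a bounded sequence $\sigma$ for which $\sum s_i\xi_i$ is not Cauchy. This contradicts our supposition and proves the claim.

*Step 2.* Let $P_j$ be the following statement.

> There is $\kappa\ge1$ such that every history has extensions of arbitrarily small cost, each with a $j$-dimensional subspace $U\subseteq\mathbb R^d$ in which every $u$ is the endpoint of a control of peak at most $\kappa\|u\|$.

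The empty extension proves $P_0$, and $P_{d+1}$ is impossible. We reach a contradiction by showing that $P_j$ implies $P_{j+1}$.

Assume $P_j$. For any prescribed $\rho>0$, we may also require its controls to satisfy $|\text{gain}|\le\rho\|u\|$. To arrange this, first append the extension from Step 1 with tolerance $\rho/\kappa$, and use zero control on it.

Given a history, pass at arbitrarily small cost to a history $\mathcal H$ satisfying (11) with $\rho=1$. We may take $\delta'$ arbitrarily small. In particular, take it so small that appending terms of total cost less than $\delta'$ always gives a history. Choose $s>0$ and an integer $n$ with

$$
ns^2<\delta'/2,\qquad ns>2\kappa+3 .
$$

Starting from state zero, perform up to $n$ rounds. Each round begins at a state of norm less than one and has two parts.

1. Append the term $s$, with $\xi=1$. The state now has norm at most two.
2. Append an extension from $P_j$ with cost less than $\delta'/(2n)$, gain tolerance $1/(2n)$, and subspace $U$. Under zero control, the state would arrive at some $\sigma'$ with $\|\sigma'\|\le2$. Use the control whose endpoint is minus the projection of $\sigma'$ onto $U$.

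The round ends at a state $v\perp U$. Its states have norm at most $2+2\kappa$, and its gain is at least $s-1/n$.

If all $n$ rounds ended with $\|v\|<1$, the total gain would be at least $ns-1>2+2\kappa$. This contradicts (11). We can therefore stop at the first round that ends with $\|v\|\ge1$.

On the extension built so far, $v$ is reached with peak at most $2+2\kappa$. Each $u$ in the last subspace $U$ is reached with peak at most $\kappa\|u\|$, by using zero control before the last part. For real $\alpha$, the vector $u+\alpha v$ is thus reached with peak at most

$$
\kappa\|u\|+(2+2\kappa)|\alpha|\le(3\kappa+2)\|u+\alpha v\| .
$$

This proves $P_{j+1}$. ∎

*Proof of Theorem 9.* Suppose such a tuner exists. Take $r=1$ and $\eta_i=2^{-i}$ for $i\ge1$. Then $N\ge m+3=d+r+1$.

Every stage of every model run ends. Otherwise, apply Lemma 13 with $\xi=0$. In the infinite stage $i$, the model estimate converges and its losses tend to zero. Its limit must then be $t_i$, so the stopping condition is eventually met, a contradiction.

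Thus $\nu_i$ is defined for every history. Take the sequences from Lemma 14, and scale $\xi$ so that $\|\sigma_i\|\le1/2$. Lemma 13 applies with $\Sigma_i=\sigma_i^T$. Since $\sum\eta_i<\infty$ and $\sum s_i\xi_i$ is not Cauchy, (9) shows that one coordinate of the estimate is not Cauchy. This is a contradiction. ∎

### D.3 Logarithmic order

*Proof of Theorem 10.* Put

$$
J=\lceil2^{29}K^2d\rceil,\qquad n=2^J,\qquad r=6J .
$$

We show that the inequalities

$$
N\ge d+r+1,\qquad T\ge2^{14}Kd^3n^3 \tag{12}
$$

cannot both hold. This gives $\min\{N,\log_2T\}=\mathcal O(K^2d)$, and the theorem follows because $d\le2m$.

Assume (12). Consider $n$ stages of the model run, with

$$
s_i=\frac1{2\sqrt n},\qquad\eta_i=\eta=\frac1{64n^{3/2}} .
$$

*Step 1: all stages end by time $T$.* Let $w$ be the estimate at the end of a cycle in stage $i$. Compare each coordinate of $w$ with the estimate just after that coordinate was sampled. This gives

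$$
\|w-t_i\|^2\le4\sum L_k(\theta_{k+1})+2d^2\sum\|\theta_{k+1}-\theta_k\|^2,
$$

where both sums run over the cycle.

By Lemma 13 with $\xi=0$, the hypotheses bound each of these sums by $K$ when it is taken over all model samples before time $T$. At most $(4+2d^2)K/\eta^2\le3\cdot2^{12}Kd^2n^3$ cycles completed by then can fail to end a stage. If fewer than $n$ stages had ended by time $T$, we would have

$$
\lfloor T/d\rfloor\le n-1+3\cdot2^{12}Kd^2n^3,
$$

which contradicts (12).

*Step 2: a time scale of which the tuner retains little.* Let $b_1,\dots,b_n$ be the standard basis of $\mathbb R^n$. Define

$$
B_0=0,\qquad B_i=B_{i-1}\Pi_i+b_i\nu_i^T .
$$

Since $B_{i-1}^Tb_i=0$, induction gives

$$
B_i^TB_i=\Pi_iB_{i-1}^TB_{i-1}\Pi_i+\nu_i\nu_i^T\preceq I .
$$

In particular, $\|B_i\|_F^2\le d$. Since $\Pi_i\nu_i=0$, every matrix $H$ with $n$ columns satisfies

$$
\|HB_i\|_F^2\le\|HB_{i-1}\|_F^2+\|Hb_i\|^2. \tag{13}
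$$

For each $\ell=2,4,\dots,2^J$, partition $\{1,\dots,n\}$ into consecutive blocks of length $\ell$. The Haar vector $\psi_{\mathcal I}$ of a block $\mathcal I$ equals $\ell^{-1/2}$ on its first half, $-\ell^{-1/2}$ on its second half, and zero elsewhere. These vectors, over all $J$ lengths, are orthonormal.

Let $H_\ell$ project onto the span of the Haar vectors of length $\ell$, and put $A_\ell(i)=\|H_\ell B_i\|_F^2$. Then $\sum_\ell A_\ell(i)\le d$, so we can fix $\ell$ with

$$
\sum_{i=1}^nA_\ell(i)\le nd/J .
$$

By (13), $A_\ell(i)\le A_\ell(i-1)+1/\ell$.

Put $\alpha=4\sqrt{d/J}\le1$. Call a block of length $\ell$ *bad* if it contains an index $i$ with $A_\ell(i)>\alpha$, and *good* otherwise. For such an index, $i>\alpha\ell$, and $A_\ell(i-j)>\alpha/2$ for all integers $0\le j\le\alpha\ell/2$. Hence a bad block and its predecessor, if any, contribute at least $\alpha^2\ell/4$ to the sum. Each index is counted at most twice, so the number of bad blocks is at most

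$$
\frac{8nd}{J\alpha^2\ell}=\frac n{2\ell}.
$$

Let $H$ project onto the span of the Haar vectors of the good blocks. Within a good block, $\|HB_i\|_F^2\le A_\ell(i)\le\alpha$. Within a bad block, $Hb_i=0$, so this quantity cannot increase, by (13). Thus $\|HB_i\|_F^2\le\alpha$ for all $i$.

*Step 3: reduction of the dimension.* We use the random projection argument of Johnson and Lindenstrauss (1984). Let $\Gamma$ be an $r\times n$ matrix with independent centered Gaussian entries of variance $1/r$.

If $\|X\|_F=1$, then $r\|\Gamma X\|_F^2$ is a convex combination of $\chi_r^2$ variables. Jensen's and Markov's inequalities, with $\mathbb Ee^{\chi_r^2/4}=2^{r/2}$, give

$$
\Pr(\|\Gamma X\|_F>2)\le(\sqrt2/e)^r .
$$

For a unit vector $x$, the identity $\mathbb Ee^{-3\chi_r^2/2}=2^{-r}$ gives

$$
\Pr(\|\Gamma x\|<1/2)\le(e^{3/8}/2)^r .
$$

Both bounds are at most $(3/4)^r$, and $2n(3/4)^{6J}<1$. Hence there is a $\Gamma$ with $\|\Gamma HB_i\|_F\le2\sqrt\alpha$ for all $i$ and $\|\Gamma\psi_{\mathcal I}\|\ge1/2$ for all good $\mathcal I$.

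*Step 4: a run with large variation.* Take $\xi_i=\Gamma Hb_i/(4\sqrt\alpha)$. Then $\Sigma_i=\Gamma HB_i/(4\sqrt\alpha)$ has norm at most $1/2$, so Lemma 13 applies. After stage $n$, continue the resulting run with arbitrary unit regressors.

Over either half of a good block $\mathcal I$, we have $\sum Hb_i=\pm(\sqrt\ell/2)\psi_{\mathcal I}$. Therefore

$$
\Big\|\sum s_i\xi_i\Big\|\ge\frac1{32}\sqrt{\frac{\ell}{n\alpha}} .
$$

The error in (9) is at most $n\eta=1/(64\sqrt n)$, which is at most half of this lower bound. So the estimate moves by at least $\frac1{64}\sqrt{\ell/(n\alpha)}$ over each of at least $n/\ell$ non-overlapping intervals. By Step 1, all of these intervals end by time $T$. Hence

$$
\operatorname{Var}(\theta_0,\dots,\theta_T)\ge\frac1{2^{12}\alpha}=2^{-14}\sqrt{J/d}>K,
$$

which contradicts the hypothesis. ∎
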